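\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\aut}{\operatorname{aut}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Estimating Spillover Effects in Clustered Networks\\ with Hidden Local Confounders and Uncertain Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network neighbors often share a village or a street whose unobserved features drive both treatments and outcomes. We show that spillover effects can still be estimated, uniformly consistently, from one cross-section of one network, without randomization, covariates or location data. We assume that units are i.i.d.\ with latent types, that links form independently given the types, and that spillovers depend only on the treatments of direct neighbors and the links among them. Outcomes and expected degrees are bounded, treatment probabilities are bounded away from zero and one, and link probabilities are bounded away from one. The network may be highly clustered, and each confounder may reach only a handful of units. If links can be certain, no uniformly consistent estimator exists. The result is mainly one of identification: we also prove that no estimator converges uniformly at a polynomial rate.
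\end{abstract}

\section{Introduction}
Let $N$ units be joined by an undirected network $G$. Unit $i$ has a set of neighbors $N_i$, a degree $\gamma_i=|N_i|$, a binary treatment $D_i$ and an outcome $Y_i$. With $T_i=\sum_{j\in N_i}D_j$ and $\bar D_i=T_i/\gamma_i$, spillovers are usually measured by one of two regressions:
\begin{align}
Y_i&=\alpha_0+\alpha_dD_i+\alpha_tT_i+\alpha_\gamma\gamma_i+u_i,\tag{$T$-regression}\\
Y_i&=\beta_0+\beta_dD_i+\beta_{\bar d}\bar D_i+u_i\quad\text{on the units with }\gamma_i>0.\tag{$\bar D$-regression}
\end{align}
\citet{kim2024} shows that, under randomized treatment and shape restrictions, both identify positively weighted averages of spillover effects. The network may be endogenous, because degree is then the only confounder and it is observed.

Without randomization there are other confounders. People who live close together tend to be linked, and they share circumstances that affect both treatment and outcomes. These are the correlated effects of \citet{manski1993} and the latent homophily of \citet{shalizi2011}. A well-known remedy is to learn each unit's latent type from its links and control for it \citep{johnsson2021,auerbach2022,mcfowland2023}. This needs a network that becomes ever more informative about each unit.

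The networks that motivate Kim's study are not of that kind. They are sparse, with isolated nodes making up about 30\% of some samples, so a unit's links say little about its type. Several are also clustered: the leading examples are spatial, and the simulations use a small-world graph. In such a network a confounder can be \emph{local}, meaning that it is shared by a few units however large the sample is. It cannot be estimated, and there are about as many such confounders as there are observations.

This paper shows that spillover effects are identified even then. We take units to be i.i.d.\ with arbitrary latent types, and links to be independent given the types. Outcomes are bounded and respond only to a unit's own treatment and its immediate neighborhood. Expected degrees are bounded and treatment probabilities satisfy overlap. The one further requirement is that \emph{link probabilities are bounded away from one}. Under these conditions we construct a uniformly consistent estimator of the mean outcome under any assignment of the neighbors' treatments, with own treatment held at its realized value (Theorem~\ref{thm:main}). No smoothness, dimension, rank or completeness condition is imposed. The model covers unobserved villages of bounded mean size, spatial networks with unobserved locations, and small-world networks.

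The estimator weights each neighbor of $i$ by subgraph counts taken among the units that are \emph{not} linked to $i$. Clustering is what makes this difficult. Near $i$, the non-neighbors are a selected sample, and the selection depends on $i$'s unobserved type. Our main technical result (Theorem~\ref{thm:balance}) gives weights that remove the confounding and are almost unaffected by this selection.

We also establish two limits. If links may be certain, even the sign of the spillover effect cannot be learned (Theorem~\ref{thm:certain}). If they are uncertain, the worst-case error still falls more slowly than every power of $N$ (Theorem~\ref{thm:slow}).

The closest earlier results avoid estimating types, but rely on additional structure. \citet{bramoulle2009} use friends of friends who are not friends, in a linear model whose correlated effects are common to an observed network. Our use of non-neighbors descends from that idea. \citet{jochmans2023} builds instruments from the network with a unit's own links removed. That model is linear, and a unit's error must be mean independent of the covariates and the remaining links. \citet{egami2024} obtain nonparametric identification from two negative controls, assuming a bridge function and a completeness condition. Our weights act as an approximate treatment bridge in the sense of \citet{cui2024}, but their existence is proved and they are the same for every model in the class.\footnote{Among recent papers, \citet{starck2025} controls for unobservables with a sparse network by imposing homophily on its formation, \citet{liu2026} assumes that the confounders of links and treatments are observed, and \citet{clark2026} gives sensitivity bounds.}

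Section~\ref{sec:bias} shows the bias that a local confounder causes and explains the obstacle to removing it. Section~\ref{sec:main} states the assumptions and the positive results. Section~\ref{sec:limits} demonstrates the two limits, and Section~\ref{sec:end} concludes. Proofs are collected in the appendix.

\section{Local confounding bias in the spillover regression}\label{sec:bias}
The following \emph{village model} is used throughout. There are $N$ villages, and each unit independently lives in one chosen uniformly at random. Two units in the same village are linked with probability $w$, independently across pairs, and there are no other links. Residents of village $v$ are treated independently with probability $p_v\in[1/4,3/4]$.

Suppose that half of the villages have $p_v=3/4$ and outcome one for all residents, and that the rest have $p_v=1/4$ and outcome zero. Treatment then has no effect of any kind. Yet Appendix~\ref{app:bias} shows that the population coefficients satisfy
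\begin{equation}\label{eq:bias}
\beta_{\bar d}=\frac{2}{1+4\,\E(1/\gamma_i\mid\gamma_i>0)}\ge\frac25,
\qquad
\alpha_t\longrightarrow\frac{6}{16+3w}.
\end{equation}
Controlling for degree or dropping isolated nodes does not help, since degree is independent of the confounder.

If $p_v$ were known, we could weight each treated neighbor by $1/p_v$ and each untreated neighbor by $1/(1-p_v)$. No $p_v$ can be estimated consistently. However, a weight only needs to have approximately the right \emph{expectation}, and a linear combination of subgraph counts around the neighbor may achieve this. The auxiliary units in these counts should not be neighbors of $i$, because the number and treatments of $i$'s neighbors affect $Y_i$.

This restriction is harmless when all link probabilities are tiny, since the non-neighbors of $i$ then represent the population. In a clustered network it removes a substantial share of exactly the units that are informative. To see the effect, let residents of a village differ in sociability $s$, with link probability $ss'$. A weight proportional to the neighbor's $s$ removes the confounding if it is scaled correctly for the village. But the non-neighbors of $i$ are a sample tilted by the factor $1-s_is$. A scale computed from them generally depends on $s_i$, which may itself affect $Y_i$. We therefore need weights that are insensitive to an unknown tilt of this kind.

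\section{What does a clustered network identify?}\label{sec:main}
Let $g_i$ be the graph of links among the neighbors of $i$. A \emph{configuration} of size $\gamma$ is a pair $(g,a)$, where $g$ is a graph on $\{1,\dots,\gamma\}$ and $a\in\{0,1\}^\gamma$ lists the treatments of its vertices.

\begin{assumption}[Neighborhood Spillovers]\label{a1}
Unit $i$ has potential outcomes $Y_i(d,g,a)\in[0,1]$, indexed by its own treatment $d$ and a configuration, and unchanged when the configuration is relabeled. The observed outcome is the potential outcome at $D_i$, $g_i$ and the neighbors' realized treatments.
\end{assumption}

For bounded outcomes this is weaker than restriction (A1) of \citet{kim2024}, under which only $d$, $\gamma$ and $\sum_sa_s$ matter. It lets two treated friends who know each other have a different effect from two who do not, as in \citet{auerbach2021}. We do not impose Kim's additivity and linearity restrictions (A2) and (A3).

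\begin{assumption}[Latent Types]\label{a2}
The triples $(\xi_i,D_i,Y_i(\cdot))$ are i.i.d., and the type $\xi_i$ has law $\pi$ on a standard Borel space. Given all the triples, links are independent, with $\Pr(G_{ij}=1)=W(\xi_i,\xi_j)$ for a symmetric measurable function $W$.
\end{assumption}

Write $p(x)=\Pr(D_i=1\mid\xi_i=x)$. A unit's type, treatment and potential outcomes may depend on one another in any way.

\begin{assumption}[Sparsity and Overlap]\label{a3}
For known constants $\Delta\ge1$ and $\eta\in(0,1/4]$, and for all types $x,z$:
\begin{enumerate}
\item[(B1)] $N\int W(x,z')\,\pi(dz')\le\Delta$;
\item[(B2)] $\eta\le p(x)\le1-\eta$;
\item[(B3)] $W(x,z)\le1-\eta$.
\end{enumerate}
\end{assumption}

Let $\mathcal M_N$ be the class of all models for $N$ units that satisfy Assumptions~\ref{a1}--\ref{a3}. Everything except $\Delta$ and $\eta$ is unknown and may change with $N$. The researcher sees only $G$ and $(D_i,Y_i)_{i\le N}$.

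The class contains the village model with $w\le1-\eta$. For suitable $\Delta$ it contains spatial networks in which $\xi_i$ is uniform on a region of area $N$ and units within a fixed distance are linked with probability $1-\eta$. There the treatment probability and the outcome distribution can be arbitrary measurable functions of location, subject to (B2). Adding links of probability proportional to $1/N$ between distant units gives a small world. In every model of the class, a unit is isolated with probability at least $(1-\Delta/N)^{N-1}$ once $N\ge\Delta$.

The causal estimands are
\begin{align*}
\Psi(d,g,a)&=\E\big[1\{D_i=d,\ g_i\cong g\}\,Y_i(d,g,a)\big],\\
\lambda^{se}(d,g,a,a')&=\E\big[Y_i(d,g,a)-Y_i(d,g,a')\mid D_i=d,\ g_i\cong g\big],
\end{align*}
where $\cong$ denotes isomorphism. The second is the effect of changing the neighbors' treatments from $a'$ to $a$. It is a difference of two values of $\Psi$ divided by an observable probability. Both average over \emph{all} units with the given own treatment and neighborhood graph, whatever treatments their neighbors actually took.

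To define the weights, let
\[
\mu=N\pi,\qquad \mu_x(dz)=\{1-W(x,z)\}\,\mu(dz).
\]
Thus $\mu$ describes the population, and $\mu_x$ describes the non-neighbors of a unit of type $x$. A \emph{pattern} $F$ is a finite connected simple graph with a root, in which some non-root vertices may be flagged. For a measure $\nu\le\mu$, put
\[
\phi_F(z;\nu)=\int\prod_{\{u,v\}\in E(F)}W(z_u,z_v)\prod_{u\text{ flagged}}p(z_u)\prod_{u\ne\text{root}}\nu(dz_u),\qquad z_{\text{root}}=z.
\]
This is essentially the expected number of copies of $F$ rooted at a unit of type $z$, with the flagged vertices treated. A \emph{pattern polynomial} is a finite sum $h=\sum_Fc_F\phi_F$ with constant coefficients. Its \emph{imbalance of order $j$} is
\[
I_j(h)=\int\left|\int W(x,z)\prod_{s<j}W(y_s,z)\,\big\{1-p(z)h(z;\mu_x)\big\}\,\mu(dz)\right|\ \prod_{s<j}W(x,y_s)\,\mu(dy_s)\ \pi(dx),
\]
where $s$ runs over $1,\dots,j-1$. If $I_1(h)$ is small, then for most types $x$ the weighted number of treated neighbors has nearly the same mean as the number of all neighbors. Higher orders require the same of the neighbors that $i$ shares with $j-1$ of its friends. In each case the weight is computed from $\mu_x$.

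\begin{theorem}[Universal Balancing Weights]\label{thm:balance}
For every $\gamma\ge1$ and $\varepsilon>0$ there is a pattern polynomial $h$, whose patterns and coefficients depend only on $(\Delta,\eta,\gamma,\varepsilon)$, such that
\[
\max_{1\le j\le\gamma}I_j(h)\le\varepsilon
\]
for every $N$ and every model in $\mathcal M_N$. The same holds with $1-p$ in place of $p$ in the definitions of $\phi_F$ and $I_j$.
\end{theorem}

The idea is to balance more than the problem seems to require. We look for weights that balance the \emph{common} neighbors of a set of $k$ units, for all $k\le K$. Removing the neighbors of $i$ changes such a balance condition by a term involving the common neighbors of those $k$ units and $i$. That term is itself a balance condition, of order $k+1$. Hence the weights are stable when raising $K$ by one changes them little. A bounded energy increases with $K$, so this is true for most $K$, and we average over $K$.\footnote{Several ingredients are borrowed. Penalized balancing weights are standard; see \citet{hirshberg2021}. Common neighbors are used to compare latent types by \citet{auerbach2022}. Subgraph counts estimate graphon moments in \citet{bickel2011}, and \citet{kong2018} reach an inaccessible functional through polynomials in an operator. The averaging over $K$ is an energy-increment argument in the spirit of \citet{frieze1999} and the pinning lemma of \citet{montanari2008}.}

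Now fix $d$ and a configuration $(g,a)$ of size $\gamma$. For patterns $F_1,\dots,F_\gamma$, let $C_i(F_1,\dots,F_\gamma)$ be the number of one-to-one maps from the vertices of their disjoint union into the units other than $i$ such that:
\begin{enumerate}
\item[(i)] the roots go to units $j_1,\dots,j_\gamma$ that make up all of $N_i$, and $G_{j_rj_s}=g_{rs}$ for all $r\neq s$;
\item[(ii)] every edge of every pattern goes to a link of $G$;
\item[(iii)] the root and the flagged vertices of $F_s$ go to units with treatment $a_s$.
\end{enumerate}
Given pattern polynomials $h_s=\sum_Fc_{s,F}\phi_F$, the estimator is
\begin{equation}\label{eq:est}
\hat\Psi=\frac1{N\aut(g)}\sum_{i=1}^N1\{D_i=d\}\,Y_i\sum_{F_1,\dots,F_\gamma}c_{1,F_1}\cdots c_{\gamma,F_\gamma}\,C_i(F_1,\dots,F_\gamma),
\end{equation}
where $\aut(g)$ is the number of automorphisms of $g$. For $\gamma=0$ the inner sum is $1\{\gamma_i=0\}$.

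\begin{theorem}[Estimation without Randomization]\label{thm:main}
Fix $d$, a configuration $(g,a)$ of size $\gamma$, and $\varepsilon>0$. There are pattern polynomials $h_1,\dots,h_\gamma$ and a constant $C$, all depending only on $(\Delta,\eta,\gamma,\varepsilon)$, such that for every $N$,
\[
\sup_{\mathcal M_N}\E\big|\hat\Psi-\Psi(d,g,a)\big|\le\varepsilon+\frac C{\sqrt N}.
\]
If $\varepsilon$ tends to zero slowly enough with $N$, the left side tends to zero.
\end{theorem}

So two sequences of models in the class that generate the same data cannot disagree about $\Psi$ in the limit. This does not conflict with \citet{shalizi2011}, who show that conditioning on the observed variables of a linked pair leaves the confounding in place. We use the additional information that the rest of the network is drawn from the same population by the same rule.

The theorem also recovers the targets of the two regressions. Let $\tau_i=Y_i(D_i,g_i,\mathbf 1)-Y_i(D_i,g_i,\mathbf 0)$ be the effect of treating all of $i$'s neighbors rather than none, and set
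\[
\alpha^*=\frac{\E(\tau_i)}{\E(\gamma_i)},\qquad
\beta^*=\frac{\E(\tau_i/\gamma_i\mid\gamma_i>0)}{\E(1/\gamma_i\mid\gamma_i>0)}.
\]
When (A1)--(A3) hold unit by unit, these are the weighted averages that $\alpha_t$ and $\beta_{\bar d}$ identify in an experiment \citep[Theorems 2 and 3]{kim2024}. Isolated nodes contribute to neither.

\begin{corollary}\label{cor}
Let $c>0$. The effect $\lambda^{se}(d,g,a,a')$ can be estimated consistently, uniformly over the models in $\mathcal M_N$ with $\Pr(D_i=d,\,g_i\cong g)\ge c$. The same is true of $\alpha^*$ and $\beta^*$ over the models in $\mathcal M_N$ with $\Pr(\gamma_i>0)\ge c$.
\end{corollary}

Direct effects, by contrast, are not identified. The values $Y_i(1,\cdot,\cdot)$ of untreated units can be changed freely without affecting the assumptions or the data. Chance in link formation varies the treatments of a unit's neighbors, but it does not vary the unit's own treatment.

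\section{Demonstrations of the limits}\label{sec:limits}
Both limits appear in the village model. Let $\mathcal V_N(w)$ be the set of village models with link probability $w$ and the following outcomes. Each village has a number $b_v\in\{0,1\}$. A resident's potential outcome is $b_v$ if the resident is untreated and has exactly one neighbor, who is treated. Every other potential outcome is $1/2$. The spillover effect on untreated units of degree one is then
\begin{equation}\label{eq:lambda}
\lambda=\frac{\sum_v(1-p_v)(b_v-1/2)}{\sum_v(1-p_v)}.
\end{equation}
These models satisfy Assumptions~\ref{a1} and~\ref{a2}, (B1) and (B2). For each fixed $w\in(0,1)$ they also satisfy (B3) with $\eta=\min(1/4,1-w)$, and Corollary~\ref{cor} gives a uniformly consistent estimator of $\lambda$. In the next two theorems the infimum is over all estimators, even those that observe village membership.

\begin{theorem}[Certain Links]\label{thm:certain}
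$\displaystyle\liminf_{N\to\infty}\ \inf_{\hat\lambda}\ \sup_{\mathcal V_N(1)}\E|\hat\lambda-\lambda|\ge\frac14.$
\end{theorem}

The proof gives two priors under which the data have exactly the same law, while $\lambda$ tends to $1/4$ under one and to $-1/4$ under the other. Together with Corollary~\ref{cor}, this locates the boundary. Under the other assumptions, a fixed cap on link probabilities permits uniformly consistent estimation if and only if the cap is below one.

The distinction matters for spatial data. A network that links \emph{all} households within a radius, as in \citet{dupas2014}, has certain links, and it reduces to the case $w=1$ when settlements are compact and far apart. For such a network some further source of identification, such as that study's randomization, is needed. A network of actual contacts among the same households can satisfy (B3).

\begin{theorem}[No Polynomial Rate]\label{thm:slow}
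There is an absolute constant $C$ such that, for all large $N$ and all $w\in(0,1)$,
\[
\inf_{\hat\lambda}\ \sup_{\mathcal V_N(w)}\E|\hat\lambda-\lambda|\ge N^{-C/\log\log N}.
\]
\end{theorem}

A village of size $s$ carries information only about polynomials of degree at most $s$ in $p_v$, whereas the correct weight is $1/p_v$. The largest village has of order $\log N/\log\log N$ residents, and this limits how well the weight can be approximated.

\section{Concluding remarks}\label{sec:end}
In a sparse network experiment, spillover regressions need only account for degree. We have shown that, in a latent-type model with bounded outcomes and expected degrees, neighborhood spillovers and treatment overlap, the same effects are identified without the experiment, provided link probabilities stay away from one. This holds when the network is clustered and the confounders are too local to be estimated.

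The estimator is a proof of possibility and is not meant for samples of ordinary size. Its constant grows extremely fast as $\varepsilon$ falls. Theorem~\ref{thm:slow} shows that slow convergence is unavoidable, but we have not determined the optimal rate.

The assumptions also have real content. They exclude treatments that change links, strategic dependence among links, spillovers from beyond direct neighbors, and effects of a neighbor's latent type that do not pass through the configuration. Independent sampling of types makes group sizes random, so groups of fixed size are not covered. Which of these restrictions can be relaxed remains open.

\newpage
\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof for the Bias in Section~\ref{sec:bias}}\label{app:bias}
The degree $\gamma_i$ is Binomial$(N-1,w/N)$ and is independent of $i$'s village and treatment. Given these three variables, $T_i$ is Binomial$(\gamma_i,p_v)$. Also $\Var(p_v)=1/16$, $p_v(1-p_v)=3/16$, $\Var(D_i)=1/4$ and $\Cov(Y_i,D_i)=1/8$.

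Conditionally on $\gamma_i>0$, and with $q=\E(1/\gamma_i\mid\gamma_i>0)$,
\[
\Cov(Y_i,\bar D_i)=\tfrac18,\qquad\Cov(D_i,\bar D_i)=\tfrac1{16},\qquad\Var(\bar D_i)=\tfrac{1+3q}{16}.
\]
Partialling out $D_i$ leaves covariance $3/32$ and variance $(3+12q)/64$. Their ratio is $2/(1+4q)$.

In the $T$-regression we may replace $T_i$ by $Z_i=T_i-\gamma_i/2$. The degree is uncorrelated with $Z_i$, $D_i$ and $Y_i$, and
\[
\Cov(Y_i,Z_i)=\tfrac{\E\gamma_i}8,\qquad\Cov(D_i,Z_i)=\tfrac{\E\gamma_i}{16},\qquad\Var(Z_i)=\tfrac{\E\gamma_i^2+3\E\gamma_i}{16}.
\]
Hence $\alpha_t=6\E\gamma_i/\{4\E\gamma_i^2+12\E\gamma_i-(\E\gamma_i)^2\}$. Since $\E\gamma_i\to w$ and $\E\gamma_i^2\to w+w^2$, equation \eqref{eq:bias} follows. \qed

\subsection{Proof for Theorem~\ref{thm:balance}}
The assumptions are symmetric in $p$ and $1-p$, so it suffices to treat $p$. Write $W_x=W(x,\cdot)$. Let $\|\cdot\|$ and $\|\cdot\|_x$ be the norms of $L^2(p\mu)$ and $L^2(p\mu_x)$. By (B3) these spaces have the same elements. By (B2), $\|1/p\|^2\le N/\eta$. For a family of functions $f_x$ indexed by the type $x$, put
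\[
[f_x]=\Big(\int\|f_x\|_x^2\,\pi(dx)\Big)^{1/2}=\Big(\frac1N\int\|f_x\|_x^2\,\mu(dx)\Big)^{1/2}.
\]

\subsubsection*{Step 1: The balance operators}
For $\nu\le\mu$ and $k\ge1$, define $V_{k,\nu}:L^2(p\nu)\to L^2(\nu^k)$ and its adjoint by
\[
V_{k,\nu}f(y)=\int\prod_{s=1}^kW(y_s,z)\,f(z)\,p(z)\,\nu(dz),\qquad
V_{k,\nu}^*\zeta(z)=\int\prod_{s=1}^kW(y_s,z)\,\zeta(y)\,\nu^k(dy).
\]
By (B1), the kernel integrates to at most $\Delta$ in $z$ and to at most $\Delta^k$ in $y$. The Cauchy--Schwarz inequality therefore bounds the squared operator norm by $\Delta^{k+1}$. For an integer $K\ge1$ and $\Lambda\ge1$, let
\[
S_\nu=\sum_{k=1}^KV_{k,\nu}^*V_{k,\nu},\qquad A_\nu=I+\Lambda S_\nu,\qquad\kappa=\frac1{1+\Lambda K\Delta^{K+1}}.
\]
As self-adjoint operators on $L^2(p\nu)$,
\begin{equation}\label{eq:contract}
0\le I-\kappa A_\nu\le(1-\kappa)I.
\end{equation}
We omit the subscript $\nu$ when $\nu=\mu$, and write $x$ for it when $\nu=\mu_x$. The norm $\|V_kf\|$ is taken in $L^2(\mu^k)$.

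\subsubsection*{Step 2: The polynomials}
Set $h_0=0$ and
\begin{equation}\label{eq:iter}
h_{n+1}(\cdot;\nu)=(1-\kappa)\,h_n(\cdot;\nu)+\kappa\Lambda\,S_\nu\{1/p-h_n(\cdot;\nu)\}.
\end{equation}
Each $h_n$ is a pattern polynomial whose patterns and coefficients depend only on $(\Delta,K,\Lambda,n)$. To see this, note that
\[
V_{k,\nu}^*V_{k,\nu}f(z)=\int\Big(\int W(z,y)W(y,z')\,\nu(dy)\Big)^kf(z')\,p(z')\,\nu(dz').
\]
For $f=\phi_F$ this equals $\phi_{F'}$, where $F'$ is obtained by flagging the root of $F$ and joining it to a new root through $k$ new common neighbors. For $f=1/p$ the factor $p(z')$ cancels. The result is then the unflagged pattern in which the root and one other vertex have $k$ common neighbors.

Let $u_{n,\nu}=1/p-h_n(\cdot;\nu)$, so that $1-p\,h_n(\cdot;\nu)=p\,u_{n,\nu}$. Then \eqref{eq:iter} reads
\begin{equation}\label{eq:iteru}
u_{0,\nu}=1/p,\qquad u_{n+1,\nu}=(I-\kappa A_\nu)u_{n,\nu}+\kappa/p.
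\end{equation}
For $\nu=\mu$ the fixed point is $u=u^{K,\Lambda}=A^{-1}(1/p)$. Since $0\le I-A^{-1}\le I$, we have $\|u_0-u\|\le\|1/p\|$, and \eqref{eq:contract} gives
\begin{equation}\label{eq:geom}
\|u_n-u\|\le(1-\kappa)^n(N/\eta)^{1/2}.
\end{equation}

\subsubsection*{Step 3: Two quantities that are usually small}
Define
\[
Q(K,\Lambda)=\frac\Lambda N\sum_{k=1}^K\|V_ku^{K,\Lambda}\|^2,\qquad
R(K,\Lambda)=\frac1N\|u^{K+1,\Lambda}-u^{K,\Lambda}\|^2.
\]
We claim that
\begin{equation}\label{eq:sums}
\sum_{l\ge1}Q(K,2^l)\le\frac4\eta\quad\text{for every }K,\qquad\sum_{K\ge1}R(K,\Lambda)\le\frac1\eta\quad\text{for every }\Lambda.
\end{equation}
Let $\omega$ be the spectral measure of $1/p$ for $S$. It does not depend on $\Lambda$, and its mass is at most $N/\eta$. We have $NQ(K,\Lambda)=\int\Lambda t(1+\Lambda t)^{-2}\,\omega(dt)$. For $t>0$,
\[
\sum_l\frac{2^lt}{(1+2^lt)^2}\le\sum_l\min\{2^lt,(2^lt)^{-1}\}\le4,
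\]
which proves the first bound.

For the second, $u^{K,\Lambda}$ minimizes $O_K(f)=\|f-1/p\|^2+\Lambda\sum_{k\le K}\|V_kf\|^2$. Call the minimum $J_K$. Taking $f=0$ shows that $0\le J_K\le N/\eta$. Expanding the quadratic about its minimizer gives $O_K(f)\ge J_K+\|f-u^{K,\Lambda}\|^2$. Hence
\[
J_{K+1}\ge O_K(u^{K+1,\Lambda})\ge J_K+NR(K,\Lambda),
\]
and summing over $K$ proves the second bound.

\subsubsection*{Step 4: The effect of removing a unit's neighbors}
For $y=(y_1,\dots,y_k)$ let $\rho_x(y)=\prod_s\{1-W(x,y_s)\}$. This is the density of $\mu_x^k$ with respect to $\mu^k$, and it is at least $\eta^k$. From the definitions,
\[
V_{k,x}f=V_k\{(1-W_x)f\},\qquad V_k^*\zeta=V_{k,x}^*(\zeta/\rho_x).
\]
It follows that, for any $f$ and $f'$ in $L^2(p\mu)$,
\begin{equation}\label{eq:key}
(S-S_x)f=\sum_{k=1}^KV_{k,x}^*\Big\{(\rho_x^{-1}-1)V_kf+V_k(W_xf')\Big\}+S_x\Big\{\frac{W_x}{1-W_x}(f-f')\Big\}.
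\end{equation}
Indeed, $V_k^*V_kf-V_{k,x}^*V_{k,x}f=V_{k,x}^*\{(\rho_x^{-1}-1)V_kf+V_k(W_xf)\}$, and $V_k\{W_x(f-f')\}$ is $V_{k,x}$ applied to $W_x(f-f')/(1-W_x)$.

The three functions on the right of \eqref{eq:key} satisfy
\begin{align}
\int\big\|(\rho_x^{-1}-1)V_kf\big\|^2_{L^2(\mu_x^k)}\,\mu(dx)&\le k\Delta\eta^{-k}\,\|V_kf\|^2,\label{eq:b1}\\
\int\big\|V_k(W_xf')\big\|^2_{L^2(\mu_x^k)}\,\mu(dx)&\le\|V_{k+1}f'\|^2,\label{eq:b2}\\
\int\Big\|\frac{W_x}{1-W_x}(f-f')\Big\|_x^2\,\mu(dx)&\le\frac\Delta\eta\,\|f-f'\|^2.\label{eq:b3}
\end{align}
For \eqref{eq:b1}, use $(\rho_x^{-1}-1)^2\rho_x\le\eta^{-k}(1-\rho_x)\le\eta^{-k}\sum_sW(x,y_s)$ and integrate in $x$ by (B1). For \eqref{eq:b2}, use $\mu_x\le\mu$ and the identity $V_k(W_xf')(y)=V_{k+1}f'(x,y)$. For \eqref{eq:b3}, use $W_x^2/(1-W_x)\le W_x/\eta$ and again integrate in $x$.

Taking $f'=f$ and using the operator norms of Step 1 gives the crude bound
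\begin{equation}\label{eq:crude}
[(S-S_x)f]\le C_K\,\|f\|/\sqrt N,
\end{equation}
where $C_K$ depends only on $(K,\Delta,\eta)$.

For a finer bound, let $\mathbf V_x=(V_{1,x},\dots,V_{K,x})$, viewed as a map into the direct sum of the spaces $L^2(\mu_x^k)$. Then $S_x=\mathbf V_x^*\mathbf V_x$. By the spectral theorem, $\Lambda A_x^{-1}S_x$ has norm at most one, and $\Lambda A_x^{-1}\mathbf V_x^*$ has norm at most $\sup_{t\ge0}\Lambda\sqrt t/(1+\Lambda t)\le\sqrt\Lambda$. Apply \eqref{eq:key}--\eqref{eq:b3} with $f=u=u^{K,\Lambda}$ and $f'=u^{K+1,\Lambda}$. The triangle inequality yields
\begin{equation}\label{eq:fine}
\big[\Lambda A_x^{-1}(S-S_x)u\big]\le B(K,\Lambda),
\end{equation}
where
\[
B(K,\Lambda)=\big\{K\Delta\eta^{-K}Q(K,\Lambda)\big\}^{1/2}+Q(K+1,\Lambda)^{1/2}+\big\{\Delta\eta^{-1}R(K,\Lambda)\big\}^{1/2}.
\]
The coefficient of $R$ does not depend on $K$ or $\Lambda$, which is what allows the averaging in Step 6.

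\subsubsection*{Step 5: The imbalance of the iterates}
Let $\delta_{n,x}=u_{n,x}-u_n$. By \eqref{eq:iteru}, $\delta_{0,x}=0$ and $\delta_{n+1,x}=(I-\kappa A_x)\delta_{n,x}+\kappa\Lambda(S-S_x)u_n$. Writing $u_l=u+(u_l-u)$ and summing the geometric series,
\[
\delta_{n,x}=\{I-(I-\kappa A_x)^n\}\,\Lambda A_x^{-1}(S-S_x)u+\kappa\Lambda\sum_{l=0}^{n-1}(I-\kappa A_x)^{n-1-l}(S-S_x)(u_l-u).
\]
By \eqref{eq:contract}, \eqref{eq:geom}, \eqref{eq:crude} and \eqref{eq:fine},
\begin{equation}\label{eq:delta}
[\delta_{n,x}]\le B(K,\Lambda)+\kappa\Lambda C_K\eta^{-1/2}\,n(1-\kappa)^{n-1}.
\end{equation}

Now let $j\le\gamma\le K$. Since $1-p\,h_n(\cdot;\mu_x)=p\,u_n+p\,\delta_{n,x}$, the inner integral in $I_j(h_n)$ is at most
\[
|V_ju_n(x,y_1,\dots,y_{j-1})|+\int W_x\,|\delta_{n,x}|\,p\,d\mu
\]
in absolute value. By Cauchy--Schwarz, the last integral is at most
\[
\Big(\int\frac{W_x^2}{1-W_x}\,d\mu\Big)^{1/2}\|\delta_{n,x}\|_x\le(\Delta/\eta)^{1/2}\|\delta_{n,x}\|_x.
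\]
Applying Cauchy--Schwarz and (B1) to the outer integral,
\[
I_j(h_n)\le\Delta^{(j-1)/2}N^{-1/2}\|V_ju_n\|+\Delta^{j-1}(\Delta/\eta)^{1/2}\,[\delta_{n,x}].
\]
Because $\Lambda\ge1$ and $j\le K$, we have $N^{-1}\|V_ju\|^2\le Q(K,\Lambda)$. With \eqref{eq:geom} and \eqref{eq:delta}, this gives
\begin{equation}\label{eq:imb}
I_j(h_n)\le\Delta^\gamma Q(K,\Lambda)^{1/2}+\Delta^\gamma\eta^{-1/2}B(K,\Lambda)+r_n,
\end{equation}
where $r_n$ depends only on $(n,K,\Lambda,\gamma,\Delta,\eta)$ and tends to zero as $n\to\infty$.

\subsubsection*{Step 6: Averaging}
Let $h$ be the average of the polynomials $h_n$ over $K\in\{\gamma,\dots,\gamma+M-1\}$ and $\Lambda\in\{2,4,\dots,2^L\}$. The imbalance is convex in $h$, so $I_j(h)$ is at most the average of the bounds \eqref{eq:imb}. By Jensen's inequality and \eqref{eq:sums}, the average of $R^{1/2}$ is at most $(\eta M)^{-1/2}$. For each $K$, the average of $Q^{1/2}$ over $\Lambda$ is at most $2(\eta L)^{-1/2}$. Therefore
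\[
I_j(h)\le\frac{\Delta^{\gamma+1/2}}{\eta^{3/2}\sqrt M}+\frac{C(M,\gamma,\Delta,\eta)}{\sqrt L}+\max_{K,\Lambda}r_n.
\]
Choose $M$, then $L$, then $n$, so that each term is at most $\varepsilon/3$. None of these choices depends on $N$ or on the model. \qed

\subsection{Proof for Theorem~\ref{thm:main}}
Let $\mathcal B_i(r)$ be the set of units within distance $r$ of $i$.

\begin{lemma}\label{lem:var}
Let $f_i$ be a fixed function of the graph induced on $\mathcal B_i(r)$, rooted at $i$, and of its units' treatments and potential outcomes. Suppose $|f_i|\le C_0|\mathcal B_i(r)|^q$ on every network, for an integer $q$. Under Assumption~\ref{a2} and (B1), $X=N^{-1}\sum_if_i$ has variance at most $C/N$, where $C$ depends only on $(C_0,q,r,\Delta)$.
\end{lemma}

\begin{proof}
Represent the links as $G_{uv}=1\{U_{uv}\le W(\xi_u,\xi_v)\}$ with independent uniform variables $U_{uv}$, $u<v$. The blocks $(\xi_v,D_v,Y_v(\cdot),(U_{uv})_{u<v})$ are independent. The Efron--Stein inequality \citep[Theorem 3.1]{boucheron2013} states that $\Var(X)\le\sum_v\E(X-X^{(v)})^2$ whenever each $X^{(v)}$ is a square-integrable function of the blocks other than the $v$th.

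Take $X^{(v)}=N^{-1}\sum_{i\ne v}f_i$, evaluated on the network with $v$ deleted. Only terms with $i\in\mathcal B_v(r)$ change, and for these $\mathcal B_i(r)\subseteq\mathcal B_v(2r)$. Hence $N|X-X^{(v)}|\le2C_0|\mathcal B_v(2r)|^{q+1}$.

It remains to bound the moments of $|\mathcal B_v(2r)|$. Any $m$-tuple of its elements lies in a subtree of $G$ that contains $v$ and has at most $2rm+1$ vertices. A subtree with $n$ vertices contains $n^m$ such tuples. Integrating out one leaf at a time with (B1) shows that the expected number of subtrees with $n$ vertices containing $v$ is at most $n^{n-2}\Delta^{n-1}$. So $\E|\mathcal B_v(2r)|^m$ is bounded in terms of $(m,r,\Delta)$.
\end{proof}

The estimator \eqref{eq:est} has the form in Lemma~\ref{lem:var}, since patterns are connected. Its variance is therefore $O(1/N)$. For $\gamma=0$ it is unbiased. It remains to bound the bias for $\gamma\ge1$.

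\subsubsection*{Choice of the polynomials}
For $h=\sum_Fc_F\phi_F$ let $|h|_*=1+\sum_F|c_F|\Delta^{|V(F)|-1}$. Integrating along a spanning tree of each pattern shows that $|h(z;\nu)|\le|h|_*$ for all $\nu\le\mu$. Choose $h_1,\dots,h_\gamma$ in this order from Theorem~\ref{thm:balance}, giving $h_j$ the tolerance
\[
\varepsilon_j=\frac{\varepsilon}{\gamma\,(2\Delta)^{\gamma}\prod_{s<j}|h_s|_*}.
\]
Let $p_s=p$ if $a_s=1$ and $p_s=1-p$ otherwise. Below, $h_s$ and $\phi_{F_s}$ are evaluated with $p_s$ in place of $p$.

\subsubsection*{The mean of the estimator}
For $z=(z_1,\dots,z_\gamma)$ define
\begin{gather*}
m(x)=\E[1\{D_i=d\}Y_i(d,g,a)\mid\xi_i=x],\qquad q(x)=1-\int W_x\,d\pi,\\
\Gamma(x,z)=\prod_sW(x,z_s)\prod_{r<s}W(z_r,z_s)^{g_{rs}}\{1-W(z_r,z_s)\}^{1-g_{rs}}.
\end{gather*}
Given $\xi_i$, the pair $(D_i,Y_i(\cdot))$ is independent of the links and of the other units. When $g_i\cong g$, exactly $\aut(g)$ orderings of $N_i$ reproduce $g$. With $(N-1)_k$ denoting a falling factorial, it follows that
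\[
\aut(g)\,\Psi=\frac{(N-1)_\gamma}{N^\gamma}\int m(x)\,q(x)^{N-1-\gamma}\,\Gamma(x,z)\,\mu^\gamma(dz)\,\pi(dx).
\]

Suppose that $F_1,\dots,F_\gamma$ have $k$ vertices in all. In a map counted by $C_i$, every unit other than the images of the roots is a non-neighbor of $i$. Each non-root vertex of a pattern thus contributes a factor $1-W_x$, and each unused unit contributes $q(x)$. Moreover, $Y_i=Y_i(d,g,a)$ whenever $D_i=d$ and $C_i>0$. Hence
\begin{multline*}
\E\big[1\{D_i=d\}\,Y_i\,C_i(F_1,\dots,F_\gamma)\big]\\
=\frac{(N-1)_k}{N^k}\int m(x)\,q(x)^{N-1-k}\,\Gamma(x,z)\prod_sp_s(z_s)\,\phi_{F_s}(z_s;\mu_x)\,\mu^\gamma(dz)\,\pi(dx).
\end{multline*}
Here we may assume that $N>k$, since bounded values of $N$ are absorbed in the constant $C$.

The integrals are bounded by $\Delta^k$, and $0\le1-q(x)\le\Delta/N$. So replacing the falling-factorial ratios by one, and the powers of $q(x)$ by $q(x)^N$, costs $O(1/N)$ uniformly over $\mathcal M_N$. With $H_s=p_s(z_s)h_s(z_s;\mu_x)$ and $0\le m\,q^N\le1$, we obtain
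\begin{equation}\label{eq:meanbias}
|\E\hat\Psi-\Psi|\le\int\left|\int\Gamma(x,z)\Big(\prod_sH_s-1\Big)\mu^\gamma(dz)\right|\pi(dx)+O(1/N).
\end{equation}

\subsubsection*{The bias}
Write $\prod_sH_s-1=\sum_j(H_j-1)\prod_{s<j}H_s$, and in the $j$th term integrate over $z_j$ first. The factors of $\Gamma$ that contain $z_j$ expand into at most $2^{\gamma-1}$ terms of the form
\[
\pm W(x,z_j)\prod_{s\in J}W(z_s,z_j),\qquad J\subseteq\{1,\dots,\gamma\}\setminus\{j\}.
\]
The factors that do not contain $z_j$ are bounded in absolute value by $\prod_{s<j}|h_s|_*\prod_{s\ne j}W(x,z_s)$. Each variable $z_s$ with $s\notin J\cup\{j\}$ then contributes at most $\Delta$. What remains is $I_{|J|+1}(h_j)\le\varepsilon_j$. The $j$th term is therefore at most $(2\Delta)^{\gamma-1}\varepsilon_j\prod_{s<j}|h_s|_*\le\varepsilon/\gamma$.

So \eqref{eq:meanbias} is at most $\varepsilon+O(1/N)$. Adding the standard deviation proves the bound in the theorem. Its constant is a function $C(\varepsilon)$ that does not depend on the model, so we can choose $\varepsilon_N\to0$ with $C(\varepsilon_N)/\sqrt N\to0$. \qed

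\subsection{Proof for Corollary~\ref{cor}}
By Lemma~\ref{lem:var}, the sample means of $1\{D_i=d,g_i\cong g\}$, of $\gamma_i$ and of $1\{\gamma_i>0\}/\gamma_i$ are uniformly consistent. Under the stated conditions their expectations are at least $c$, $c$ and $c^2/\Delta$ respectively, the last by Cauchy--Schwarz. The claim for $\lambda^{se}$ now follows from Theorem~\ref{thm:main}.

The numerators of $\alpha^*$ and $\beta^*$ can be written as $\E[\psi(\gamma_i)\tau_i]$, with $\psi(\gamma)=1$ or $\psi(\gamma)=1\{\gamma>0\}/\gamma$. Units with $\gamma_i>k$ contribute at most $\Delta/k$ in absolute value. The rest is a finite linear combination of the quantities $\Psi(d,g,\mathbf 1)-\Psi(d,g,\mathbf 0)$, over $d$ and the isomorphism classes of graphs with at most $k$ vertices. Apply Theorem~\ref{thm:main} to each, and let $k$ grow slowly with $N$. \qed

\subsection{Proof for Theorems~\ref{thm:certain} and~\ref{thm:slow}}
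We use two priors with matching moments, a standard device; see, for example, \citet{wu2016}. Fix $n\ge1$, let $x_l=1/4+l/(2n)$ for $l=0,\dots,n$, and define the signed measure
\[
\sigma=\frac1Z\sum_{l=0}^n(-1)^l\binom nl\frac{\delta_{x_l}}{x_l(1-x_l)}.
\]
Here $Z\le\frac{16}3\,2^n$ is chosen so that $|\sigma|$ is a probability measure. An $n$th difference annihilates polynomials of degree below $n$, so
\begin{equation}\label{eq:match}
\int x^j(1-x)^{s-j}\,\sigma(dx)=0\qquad\text{whenever }1\le j\le s-1\text{ and }s\le n+1.
\end{equation}
The formula for the $n$th difference of $1/x$, together with $n!\ge(n/\mathrm e)^n$ and $x_l\le3/4$, gives
\begin{equation}\label{eq:gap}
\theta:=\int(1-x)\,\sigma(dx)=\frac{n!\,(2n)^{-n}}{Z\prod_lx_l}\ge\frac{9^{-n}}4.
\end{equation}

Under the priors $\Pi_+$ and $\Pi_-$, the $p_v$ are i.i.d.\ with law $|\sigma|$. Let $\chi_v\in\{-1,1\}$ be the sign of $\sigma$ at $p_v$, and under $\Pi_\pm$ set $b_v=(1\pm\chi_v)/2$. Every draw is a model in $\mathcal V_N(w)$. By \eqref{eq:lambda},
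\begin{equation}\label{eq:lampm}
\lambda=\pm\frac{N^{-1}\sum_v(1-p_v)\chi_v}{2N^{-1}\sum_v(1-p_v)}.
\end{equation}
The numerator has mean $\theta$ and variance at most $1/N$.

Village memberships and links have the same law under both priors. Condition on them. The villages are then independent. Consider a village with $s$ residents and a given treatment vector with $j$ ones. Call this case \emph{revealing} if some untreated resident has exactly one neighbor and that neighbor is treated.

If the case is not revealing, all outcomes in the village equal $1/2$. The probability of its data is then $\int x^j(1-x)^{s-j}\,|\sigma|(dx)$ under both priors. If the case is revealing, then $1\le j\le s-1$, and the outcomes disclose $b_v$ and nothing else. For either value of $b_v$, the probabilities under the two priors differ by $\pm\int x^j(1-x)^{s-j}\,\sigma(dx)$. By \eqref{eq:match}, this is zero when $s\le n+1$.

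\subsubsection*{Certain links}
Let $w=1$ and $n=1$. Every village is a clique, so a revealing case has $s=2$. The data therefore have the same law under both priors. Here $\sigma=(\delta_{1/4}-\delta_{3/4})/2$ and $\theta=1/4$. By \eqref{eq:lampm} and boundedness, $\E_\pm|\lambda\mp1/4|\to0$. For any estimator,
\[
\E_+|\hat\lambda-\lambda|+\E_-|\hat\lambda-\lambda|\ge\E_+\big(|\hat\lambda-\tfrac14|+|\hat\lambda+\tfrac14|\big)-o(1)\ge\tfrac12-o(1).
\]
The worst-case risk is at least half of the left side. This proves Theorem~\ref{thm:certain}.

\subsubsection*{Uncertain links}
Let $n$ be the least positive integer with $(n+2)!\ge10N$, so that $n=O(\log N/\log\log N)$. The probability that some village has at least $n+2$ residents is at most $N\binom N{n+2}N^{-(n+2)}\le1/10$. Hence the two laws of the data are within $1/10$ in total variation, and
\[
{\Pr}_+(\hat\lambda\le0)+{\Pr}_-(\hat\lambda>0)\ge9/10.
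\]
The denominator in \eqref{eq:lampm} is at most $3/2$. By Chebyshev's inequality, $\pm\lambda\ge\theta/3$ under $\Pi_\pm$, except with probability at most $4/(N\theta^2)$, which tends to zero by \eqref{eq:gap}. So for large $N$, under one of the priors, $|\hat\lambda-\lambda|\ge\theta/3$ with probability at least $1/3$. The worst-case risk is at least $\theta/9\ge9^{-n}/36$. This proves Theorem~\ref{thm:slow}. \qed

\end{document}
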